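# 1-Bit Compressed Sensing of L1-TV Signals: Optimal Sample Complexity With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hou and Liu recover signals in $\mathbb R^n$ with effective sparsity $s_1$ and effective gradient sparsity $s_2$ from $O((s_1+s_2)\varepsilon^{-4}\log n)$ dithered signs, and propose adaptive dithering to make the error $\varepsilon$ decay exponentially. We determine how far both results can be improved. We consider noiseless, freely designed measurements that recover each fixed signal with probability $2/3$. For $1\le s_2\le s_1\le n$, $s_1\ge4$ and $\varepsilon\le1/100$, we find the optimal number of signs up to absolute constants, with and without adaptivity. When $s_2/n\le\varepsilon^2\le s_1/n$, adaptive schemes need order $\sqrt{ns_2}/\varepsilon$ signs, and nonadaptive schemes need more by a factor of order exactly $\log(es_1/(n\varepsilon^2))$. Exponential decay of the worst-case error begins only after order $n$ signs. The logarithm comes from a new lower bound for arbitrary nonadaptive designs: an ellipsoid requires, up to a constant factor, as many signs as the sum of its semi-axes longer than $C\varepsilon$, divided by $\varepsilon$.

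**INDEX TERMS** 1-bit compressed sensing, total variation, adaptivity, lower bound, hyperplane tessellation.

## I. INTRODUCTION

In 1-bit compressed sensing (1-bit CS) [1]–[3], a signal $\mathbf x\in\mathbb R^n$ is observed through comparators. With dithers [4], the observations are

$$y_i=\operatorname{sign}(\langle\mathbf a_i,\mathbf x\rangle+\tau_i),\qquad i=1,\dots,m,\tag{1}$$

and both the direction and the length of $\mathbf x$ can be estimated. For exactly sparse signals, feedback changes the problem completely. Fixed measurements cannot make the error decay faster than $1/m$ [2], while adaptive dithers give exponential decay [5].

Hou and Liu [6] studied this model for signals that are sparse and have small total variation (TV). Let $(\mathbf D\mathbf x)_i=x_{i+1}-x_i$. With the magnitude bound scaled to one, their signal class is

$$\mathbb V=\{\mathbf x:\|\mathbf x\|_2\le1,\ \|\mathbf x\|_1\le\sqrt{s_1}\|\mathbf x\|_2,\ \|\mathbf D\mathbf x\|_1\le2\sqrt{s_2}\|\mathbf x\|_2\}.$$

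Their closed-form estimator reaches error $\varepsilon$ from $O((s_1+s_2)\varepsilon^{-4}\log n)$ Gaussian measurements [6, Theorem 8]. Their adaptive scheme reduces the error geometrically from one batch of measurements to the next [6, Theorem 10]. We ask how many signs this class really needs, and how much of the possible saving requires feedback.

The best related results concern the L1 constraint alone. Chen and Yuan [7] obtained uniform recovery from $\tilde O(s_1/\varepsilon^3)$ Gaussian signs, and Chen, Mazumdar and Yuan [8] showed that this is nearly optimal for sub-Gaussian ensembles. Nakos [9] used hashing designs for compressible signals. For TV, the quantity $\sqrt{ns_2}$ is known from linear Gaussian measurements [10] and from the metric entropy of functions of bounded variation [11].

The lower bounds we know for arbitrary designs count either sign patterns or the cells that hyperplanes cut from a subspace [2], [7, Theorem 1]. These arguments examine one resolution of the signal at a time. A TV signal has many resolutions that are equally expensive to measure, so one must decide whether a single hyperplane can serve many of them at once. We prove that their costs add. Our contributions are as follows.

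- We determine the adaptive and nonadaptive sample complexities of $\mathbb V$ up to absolute constants, for noiseless recovery of each fixed signal (Theorem 4).
- We prove a lower bound for every ellipsoid and every randomized nonadaptive design, and match it up to constants in $m$ and $\varepsilon$ (Theorem 9).
- We construct optimal schemes with polynomial-time decoders. The nonadaptive scheme uses a random linear functional of the signal to set the scale of its dithers.

Section II fixes the model and collects tools. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and $\preceq$ is the positive semidefinite order. We assume throughout that

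$$1\le s_2\le s_1\le n,\qquad s_1\ge4.\tag{2}$$

The condition $s_2\le s_1$ loses nothing, since $\|\mathbf D\mathbf x\|_1\le2\|\mathbf x\|_1$. We put

$$\mathbb K=\{\mathbf x:\|\mathbf x\|_2\le1,\ \|\mathbf x\|_1\le\sqrt{s_1},\ \|\mathbf D\mathbf x\|_1\le2\sqrt{s_2}\},$$

$$T=\sqrt{ns_2},\qquad N_0=n\sqrt{s_2/s_1}\in[2,n].$$

For $\mathbf v\in\mathbb R^N$, let $\|\mathbf v\|_*=(N^{-1}\sum_i|v_i|^{4/5})^{5/4}$. This quasi-norm satisfies

$$\|\mathbf v\|_*\le\frac{\|\mathbf v\|_1}N\le\frac{\|\mathbf v\|_2}{\sqrt N},\qquad\|\mathbf v\|_2\le\|\mathbf v\|_1\le N^{5/4}\|\mathbf v\|_*.\tag{3}$$

A *scheme* takes at most $m$ measurements (1) and returns an estimate $\hat{\mathbf x}$. It may use a random seed, which is independent of $\mathbf x$ and known to the decoder. In a *nonadaptive* scheme, all pairs $(\mathbf a_i,\tau_i)$ depend only on the seed. In an *adaptive* scheme, they may also depend on earlier signs.

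We write $m_{\rm na}(\mathbb X,\varepsilon)$ and $m_{\rm ad}(\mathbb X,\varepsilon)$ for the least $m$ at which a scheme of the respective type satisfies

$$\mathbb P(\|\hat{\mathbf x}-\mathbf x\|_2\le\varepsilon)\ge2/3\quad\text{for every }\mathbf x\in\mathbb X.$$

As in [6], the signal is fixed before the measurements are drawn.

### B. PRELIMINARIES

We use three known facts about log-concavity.

**Lemma 1 (See [12], [13] and [14, Theorem 8], respectively):**

(a) Marginals of integrable log-concave functions are log-concave.

(b) If $q$ is integrable and log-concave on $(0,\infty)$, the sequence $\frac1{j!}\int_0^\infty t^jq(t)\,dt$, $j\ge0$, is log-concave.

(c) A log-concave random vector $\mathbf z$ satisfies $\mathbb P(\|\mathbf z\|_2\le t)\le Ct/(\mathbb E\|\mathbf z\|_2^2)^{1/2}$ for all $t>0$.

The next lemma is the usual amplification by medians.

**Lemma 2:** Let $Y$ be the median of an odd number $R\ge101$ of independent variables with $\mathbb E|Y_r|^{1/16}\le A$. Put $t_0=(4e^2A)^{16}$. Then $\mathbb E[Y^21_{\{|Y|>t_0\}}]\le3t_0^2e^{-R}$ and $\mathbb EY^2\le2t_0^2$.

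We expand signals in a discrete form of Alpert's piecewise affine basis [15]. The second estimate below is a square-function inequality in the spirit of Burkholder [16].

**Lemma 3:** Let $n$ be a power of two. There is an orthonormal basis of $\mathbb R^n$, divided into groups of sizes $2,2,4,8,\dots,n/2$, with the following property. For $\mathbf x\in\mathbb K$, let $\mathbf v$ denote the coefficient vector of a group and $N$ the size of that group. Then

$$\|\mathbf v\|_1\le L_N:=\frac{CT}{\sqrt N}\min\Big\{1,\frac N{N_0}\Big\},\qquad\sum_{\text{groups}}N^3\|\mathbf v\|_*^2\le CT^2.\tag{4}$$

## III. MAIN RESULTS

**Theorem 4:** Assume (2), let $0<\varepsilon\le1/100$, and let $\mathbb X$ be $\mathbb V$ or $\mathbb K$. Up to absolute constant factors, the sample complexities are as follows.

| Range | $m_{\rm na}(\mathbb X,\varepsilon)$ | $m_{\rm ad}(\mathbb X,\varepsilon)$ |
|---|---|---|
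| $\varepsilon^2\ge\dfrac{s_1}n$ | $\dfrac{\sqrt{s_1s_2}}{\varepsilon^2}\log\dfrac{en\varepsilon^2}{s_1}$ | $\dfrac{\sqrt{s_1s_2}}{\varepsilon^2}\log\dfrac{en\varepsilon^2}{s_1}$ |
| $\dfrac{s_2}n\le\varepsilon^2\le\dfrac{s_1}n$ | $\dfrac{\sqrt{ns_2}}{\varepsilon}\log\dfrac{es_1}{n\varepsilon^2}$ | $\dfrac{\sqrt{ns_2}}{\varepsilon}$ |
| $\varepsilon^2\le\dfrac{s_2}n$ | $\dfrac{\sqrt{ns_2}}{\varepsilon}\log\dfrac{es_1}{s_2}$ | $n\log\dfrac{es_2}{n\varepsilon^2}$ |

The upper bounds are attained by decoders that use polynomially many arithmetic operations in $m$ and $n$.

**Remark 5:** The last row requires $m\gtrsim n$. Hence, with at most $cn$ signs, the optimal worst-case error on $\mathbb V$ decays only polynomially, and feedback saves at most a factor of order $\log(es_1/s_2)$. This does not contradict [6, Theorem 10], whose batch sizes depend on the smallest nonzero entries of the signal and of the iterates. It does show that batches of size $O((s_1+s_2)\log n)$ cannot give geometric decay on all of $\mathbb V$ when that size is $o(n)$.

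### A. LOWER BOUND FOR NONADAPTIVE SCHEMES

The signs tell the decoder which cell of a hyperplane arrangement contains the signal. Our first step bounds the covariance of a cell from below by the average of its regularized Dikin ellipsoids [17].

**Lemma 6:** Let $\mathbf g$ be a standard Gaussian vector conditioned on a nonempty polyhedron $\{X_i>0,\ i\in[m]\}$, where $X_i=\langle\mathbf u_i,\mathbf g\rangle+t_i$ and $\mathbf u_i\ne\mathbf0$. Let $\mathbf U$ have columns $\mathbf u_i$, and put $\mathbf X=\operatorname{diag}(X_i)$. Then

$$\operatorname{Cov}(\mathbf g)\succeq\tfrac1{10}\,\mathbb E(\mathbf I+\mathbf U\mathbf X^{-2}\mathbf U^\top)^{-1}.$$

For an arbitrary design, the $X_i$ may be strongly dependent. We handle this by integrating along lines, an idea suggested by spectral averaging for random operators [18]. On a line, the following inequality holds, with equality when $\mathbf S=\mathbf0$.

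**Lemma 7:** Let $\mathbf S,\mathbf G$ be real symmetric $m\times m$ matrices with $\mathbf G\succ0$. Put $\mathbf R=\int_{\mathbb R}((t\mathbf I-\mathbf S)^2+\mathbf G)^{-1}dt$. Then $\operatorname{tr}(\mathbf R\mathbf G\mathbf R)\le\pi^2m$.

Averaging over random lines gives a bound that does not depend on the correlations.

**Lemma 8:** Let $(X_1,\dots,X_m)$ be any centered Gaussian vector with unit variances, and put $\mathbf X=\operatorname{diag}(X_i)$. Let $\mathbf B,\mathbf U\in\mathbb R^{d\times m}$ have columns of norm at most one, with $\mathbf B^\top\mathbf U$ symmetric and positive semidefinite. Then

$$\mathbb E\operatorname{tr}\big[(\mathbf X^2+\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top\mathbf U\big]\le Cm.$$

These lemmas give the lower bound in the next theorem.

**Theorem 9:** There is an absolute constant $C_0\ge1$ such that, for every ellipsoid $\mathcal E$ with semi-axes $\alpha_1,\dots,\alpha_n$ and every $\varepsilon>0$,

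$$\frac c\varepsilon\sum_{\alpha_k\ge C_0\varepsilon}\alpha_k\ \le\ m_{\rm na}(\mathcal E,\varepsilon)\ \le\ \frac C\varepsilon\sum_{\alpha_k>\varepsilon/2}\alpha_k.$$

**Remark 10:** Order the semi-axes decreasingly. Counting cells in Euclidean balls inside $\mathcal E$ gives a bound of order at most $\max_kk\alpha_k/\varepsilon$. Theorem 9 replaces this maximum by a sum. The set $\mathbb K$ contains an ellipsoid with $\alpha_k\asymp T/\max\{k,N_0\}$, and the resulting harmonic sum is the extra logarithm in Theorem 4.

### B. A MATCHING NONADAPTIVE SCHEME

The basic device quantizes sums over the nodes of a random binary tree. A large entry is then obtained by subtracting small sums from one finely quantized large sum.

**Lemma 11:** Let $N\ge2$ be a power of two and let $M\ge N$. There is a nonadaptive scheme with at most $CM$ measurements such that, for every $\mathbf z\in\mathbb R^N$ and $i\in[N]$,

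$$|\hat z_i-z_i|\le C\frac NM\Lambda_i^6(1+|z_i|)^{2/5}.$$

Here $\Lambda_i\ge1$ is a random variable with $\mathbb E\Lambda_i^{4/5}\le C(1+\|\mathbf z\|_*)^{4/5}$.

The second bound in (4) is shared among the groups in an unknown way. To use it, the error in each group must scale with the unknown value $\|\mathbf v\|_*$. Stable random projections estimate such quasi-norms [19]. We put the projection inside the measurement vectors, so that it rescales the dithers without feedback.

**Lemma 12:** Let $N\ge2$ be a power of two, $M\ge N$ and $b>0$. There is a nonadaptive scheme with at most $CM$ measurements such that every $\mathbf v\in\mathbb R^N$ with $\|\mathbf v\|_*\le b$ satisfies

$$\mathbb E\|\hat{\mathbf v}-\mathbf v\|_2^2\le\frac C{M^2}\big(N^3\|\mathbf v\|_*^2+N^{5/2}b^2\big).$$

For groups with more coefficients than measurements, we first hash the coefficients, as in [20] and [9].

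**Lemma 13:** Let $L,W>0$. There is a nonadaptive scheme with at most $CW\log(e+N/W)$ measurements such that $\mathbb E\|\hat{\mathbf v}-\mathbf v\|_2^2\le CL^2/W$ for every $\mathbf v\in\mathbb R^N$ with $\|\mathbf v\|_1\le L$.

**Algorithm 1** Nonadaptive sensing and recovery

*Input:* $n$ (a power of two), $s_1$, $s_2$, $\varepsilon$.

1. Set $M_0=T/\varepsilon$, $W_0=\sqrt{s_1s_2}/\varepsilon^2$ and $\theta_N=\min\{N/N_0,N_0/N\}$.
2. If $\varepsilon^2>s_1/n$, apply Lemma 13 to each group of Lemma 3, with $L=L_N$ and $W=W_0\sqrt{\theta_N}$.
3. Otherwise $M_0\ge N_0$. Treat each group according to its size:
   - For $N<N_0$, apply Lemma 12 with $b=L_N/N$ and $M=M_0\sqrt{N/N_0}$.
   - For $N_0\le N\le M_0$, apply Lemma 12 with $b=L_N/N$ and $M=M_0$.
   - For $N>M_0$, apply Lemma 13 with $L=L_N$ and $W=M_0\sqrt{M_0/N}$.
4. Return the vector with the estimated coefficients.

## IV. EXAMPLES

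### A. THE TV CONSTRAINT ALONE

Take $s_1=n$, so that the L1 constraint is inactive. For $CT\le m\le n$, inverting Theorem 4 shows that the optimal error has order $T/m$ with feedback and $(T/m)\log(m/T)$ without it.

For instance, let $s_2=1$ and $\varepsilon=n^{-1/2}$, with $n\ge10^4$. The guarantee in [6, Theorem 8] asks for order $n^3\log n$ signs. The best nonadaptive scheme for the whole unit ball needs order $n^{3/2}$, by Theorem 9. On $\mathbb V$, the optimal orders are $n\log n$ without feedback and $n$ with it.

### B. BOTH CONSTRAINTS ACTIVE

Take $s_1=n^{1/2}$, $s_2=1$ and $\varepsilon=1/100$, with $n$ large. The guarantee in [6] asks for order $n^{1/2}\log n$ signs. The optimal order is $n^{1/4}\log n$, and feedback does not improve it.

## V. CONCLUSION AND FUTURE WORK

We have determined the noiseless 1-bit sample complexity of the L1-TV class up to constants. Until the error reaches $\sqrt{s_2/n}$, feedback is worth at most one logarithmic factor, and that factor can be necessary.

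The lower bounds also apply to Gaussian designs and to uniform recovery. The nonadaptive upper bounds use specially designed matrices, assume exact comparators, and hold for each fixed signal. We do not know whether a single nonadaptive design attains the same orders for all signals at once.

## APPENDIX

### A. PROOFS OF THE PROPOSED LEMMAS

**Proof of Lemma 2:** If $|Y|>t$, at least half of the $|Y_r|$ exceed $t$. For $t\ge t_0$, Markov's inequality and a union bound give

$$\mathbb P(|Y|>t)\le(4At^{-1/16})^{R/2}\le e^{-R}(t_0/t)^3.$$

Integrating this tail proves both claims. ∎

**Proof of Lemma 3:** Let $\mathcal P_j$ be the space of vectors that are affine on each dyadic block of length $w=n2^{-j}$. The first group is an orthonormal basis of $\mathcal P_0$. For $0\le j\le\log_2n-2$, group $j$ is an orthonormal basis of $\mathcal P_{j+1}\ominus\mathcal P_j$ with two vectors supported on each block of length $w$. Its size is $N=2n/w$.

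Each basis vector $\psi$ is affine on both halves of its block, so $\|\psi\|_\infty\le C/\sqrt w$. Hence

$$\|\mathbf v\|_1\le C\sqrt{s_1/w}\le CT\sqrt N/N_0.$$

For the first group, this proves the first bound in (4), and its contribution to the sum is at most $C$.

For the other groups, put $f(i)=x_{i+1}-x_i$ for $i<n$, $f(n)=0$, and $\Psi(i)=-\sum_{k\le i}\psi_k$. Since $\psi$ is orthogonal to affine vectors, $\Psi$ is supported on the same block and has sum zero. Summation by parts gives $\langle\psi,\mathbf x\rangle=\langle\Psi,f\rangle$. As $\|\Psi\|_\infty\le\sqrt w$, we get $\|\mathbf v\|_1\le2\sqrt w\|f\|_1\le CT/\sqrt N$. This completes the first bound.

Write $f$ as a difference of two strictly positive functions, each of $\ell_1$ norm at most $3\sqrt{s_2}$. By the quasi-triangle inequality, it suffices to prove the second bound for the coefficients $\langle\Psi,f\rangle$ of one such function.

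Let $\mathsf A_k$ average over dyadic blocks of length $n2^{-k}$. Put

$$f_k=\mathsf A_kf,\qquad d_k=f_{k+1}-f_k,\qquad q_k=d_k^2f_k^{-3/2},\qquad\mu=\|f\|_1/n.$$

Positivity gives $|d_k|\le f_k$. Apply $\sqrt{1+u}\le1+u/2-u^2/12$, valid for $|u|\le1$, to $u=d_k/f_k$. Multiplying by $\sqrt{f_k}$, averaging and telescoping, we obtain

$$\sum_k\mathsf A_0q_k\le12\sqrt\mu.\tag{5}$$

For a vector in group $j$, we have $\langle\Psi,f\rangle=\sum_{k\ge j}\langle\Psi,d_k\rangle$. On each block of length $w2^{j-k}$, the function $d_k$ has sum zero and $\Psi$ oscillates by at most $C\sqrt w\,2^{j-k}$. Thus, on the block that supports $\psi$,

$$|\langle\Psi,f\rangle|\le Cw^{3/2}F_j,\qquad F_j:=\sum_{k\ge j}2^{j-k}\mathsf A_j|d_k|.$$

Since $f_k\le2^{k-j}f_j$, the Cauchy–Schwarz inequality gives

$$(\mathsf A_j|d_k|)^2\le(\mathsf A_jq_k)(\mathsf A_jf_k^{3/2})\le2^{(k-j)/2}f_j^{3/2}\mathsf A_jq_k.$$

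Therefore $F_j^2\le2f_j^{3/2}H_j$, where $H_j=\sum_{k\ge j}2^{(j-k)/2}\mathsf A_jq_k$. By Hölder's inequality,

$$\mathsf A_0F_j^{4/5}\le C\mu^{3/5}(\mathsf A_0H_j)^{2/5}.$$

So group $j$ satisfies $N^3\|\mathbf v\|_*^2\le Cn^3\mu^{3/2}\mathsf A_0H_j$. By (5), the sum over $j$ is at most $Cn^3\mu^2\le CT^2$. ∎

**Proof of Lemma 6:** Given $\mathbf g$, draw independent Gamma variables $\lambda_i$ with shape $4$ and rate $X_i$. Given $\lambda=(\lambda_i)$, the density of $\mathbf g$ is proportional to

$$e^{-\|\mathbf g\|_2^2/2}\prod_i(X_i)_+^4e^{-\lambda_iX_i}.$$

This density is log-concave, twice continuously differentiable on the whole space, and rapidly decreasing. Write it as $e^{-\Psi}$ on the polyhedron. Integration by parts gives $\operatorname{Cov}(\mathbf g,\nabla\Psi\mid\lambda)=\mathbf I$ and

$$\mathbf J:=\mathbb E[\nabla\Psi\nabla\Psi^\top\mid\lambda]=\mathbb E[\nabla^2\Psi\mid\lambda]=\mathbf I+4\sum_i\mathbb E[X_i^{-2}\mid\lambda]\,\mathbf u_i\mathbf u_i^\top.$$

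The Cauchy–Schwarz inequality yields the Cramér–Rao bound $\operatorname{Cov}(\mathbf g\mid\lambda)\succeq\mathbf J^{-1}$.

By Lemma 1(a), the conditional density of $X_i$ has the form $t^4q(t)$ with $q$ integrable and log-concave on $(0,\infty)$. Lemma 1(b) gives

$$\mathbb E[X_i^{-2}\mid\lambda]\ \mathbb E[X_i^2\mid\lambda]\le\frac{2!\,6!}{(4!)^2}=\frac52.$$

With $\mathbf H=\mathbb E[\mathbf X^2\mid\lambda]$, it follows that $\mathbf J\preceq10(\mathbf I+\mathbf U\mathbf H^{-1}\mathbf U^\top)$. For every $\mathbf h$, the expression

$$\mathbf h^\top(\mathbf I+\mathbf U\mathbf H^{-1}\mathbf U^\top)^{-1}\mathbf h=\min_{\mathbf w}\big\{\|\mathbf h-\mathbf U\mathbf w\|_2^2+\mathbf w^\top\mathbf H\mathbf w\big\}$$

is concave in $\mathbf H$. Jensen's inequality now gives

$$\operatorname{Cov}(\mathbf g\mid\lambda)\succeq\tfrac1{10}\mathbb E[(\mathbf I+\mathbf U\mathbf X^{-2}\mathbf U^\top)^{-1}\mid\lambda].$$

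Finally, $\operatorname{Cov}(\mathbf g)\succeq\mathbb E\operatorname{Cov}(\mathbf g\mid\lambda)$. ∎

**Proof of Lemma 7:** Let $\mathbf Q_t=(t\mathbf I-\mathbf S)^2+\mathbf G$ and $\mathbf F_t=\mathbf Q_t^{-1}$. Since $\mathbf F_t=t^{-2}\mathbf I+O(|t|^{-3})$, the symmetric matrix $\mathbf Z=\lim_{L\to\infty}\int_{-L}^Lt\mathbf F_t\,dt$ exists. Expanding $\mathbf F_s(\mathbf Q_t-\mathbf Q_s)\mathbf F_t$ and $\mathbf F_s(t\mathbf Q_s-s\mathbf Q_t)\mathbf F_t$ gives

$$\mathbf F_s\big(2\mathbf S-(s+t)\mathbf I\big)\mathbf F_t=\frac{\mathbf F_t-\mathbf F_s}{t-s},\qquad\mathbf F_s(\mathbf S^2+\mathbf G-st\mathbf I)\mathbf F_t=\frac{t\mathbf F_t-s\mathbf F_s}{t-s}.\tag{6}$$

For a smooth function $\phi$, symmetry in $s,t$ and the substitution $t=Lu$ give

$$\iint_{[-L,L]^2}\frac{\phi(t)-\phi(s)}{t-s}\,ds\,dt=2\int_{-L}^L\phi(t)\log\frac{L+t}{L-t}\,dt=2\int_{-1}^1Lu\,\phi(Lu)\,\frac1u\log\frac{1+u}{1-u}\,du.$$

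We have $\int_{-1}^1u^{-1}\log\frac{1+u}{1-u}\,du=\pi^2/2$. Thus, if $t\phi(t)$ has a limit as $|t|\to\infty$, dominated convergence shows that the double integral tends to $\pi^2$ times that limit. Integrating (6) therefore yields

$$\mathbf Z\mathbf R+\mathbf R\mathbf Z=2\mathbf R\mathbf S\mathbf R,\qquad\mathbf R(\mathbf S^2+\mathbf G)\mathbf R-\mathbf Z^2=\pi^2\mathbf I.\tag{7}$$

Work in an orthonormal eigenbasis of $\mathbf R$, with eigenvalues $r_k>0$. The first identity says $Z_{kl}=\frac{2r_kr_l}{r_k+r_l}S_{kl}$. A harmonic mean is at most the quadratic mean, so

$$\operatorname{tr}\mathbf Z^2\le\sum_{k,l}\frac{r_k^2+r_l^2}2S_{kl}^2=\operatorname{tr}(\mathbf R\mathbf S^2\mathbf R).$$

Taking the trace of the second identity in (7) finishes the proof. ∎

**Proof of Lemma 8:** Append the rows $\eta\mathbf I$ to $\mathbf B$, where $0<\eta\le1$, and append zero rows to $\mathbf U$. Then $\mathbf P=\mathbf B^\top\mathbf U$ is unchanged, $\mathbf G=\mathbf B^\top\mathbf B\succeq\eta^2\mathbf I$, and the columns of $\mathbf B$ have norm at most $2$. By monotone convergence as $\eta\downarrow0$, it suffices to treat these matrices with a constant independent of $\eta$.

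Let $\mathbf Y$ be an independent copy of $\mathbf X$. Define

$$\mathbf X(t)=\mathbf X+t\mathbf Y,\qquad\mathbf Q_t=\mathbf X(t)^2+\mathbf G,\qquad\phi_i(t)=\mathbf u_i^\top\mathbf B\mathbf Q_t^{-1}\mathbf e_i.$$

Then $\sum_i\phi_i(t)=\operatorname{tr}(\mathbf Q_t^{-1}\mathbf P)\ge0$.

*Step 1: a pointwise bound.* Put $\mathbf w=\mathbf Q_t^{-1}\mathbf e_i$ and $\xi=X_i(t)$. From $w_i=\mathbf w^\top\mathbf Q_t\mathbf w\ge\xi^2w_i^2+\|\mathbf B\mathbf w\|_2^2$, we get $0\le w_i\le\xi^{-2}$ and

$$\|\mathbf B\mathbf w\|_2^2\le w_i(1-\xi^2w_i)\le\frac1{4\xi^2}.$$

Also $1-\xi^2w_i=(\mathbf G\mathbf w)_i\le2\|\mathbf B\mathbf w\|_2$, so $\|\mathbf B\mathbf w\|_2\le2\xi^{-2}$. Hence

$$|\phi_i(t)|\le\min\Big\{\frac1{2|X_i(t)|},\frac2{X_i(t)^2}\Big\}\le|X_i(t)|^{-3/2}.\tag{8}$$

In addition, $|\phi_i(t)|\le1/\eta$. So $\int|Y_i\phi_i(t)|\,dt$ is bounded by a constant depending only on $\eta$, which justifies Fubini's theorem below.

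*Step 2: integration along a line.* Let $|\mathbf Y|=\operatorname{diag}(|Y_i|)$, $\mathbf S=-\mathbf X\mathbf Y^{-1}$ and $\tilde{\mathbf B}=\mathbf B|\mathbf Y|^{-1}$. Then

$$\mathbf Q_t=|\mathbf Y|\big((t\mathbf I-\mathbf S)^2+\tilde{\mathbf B}^\top\tilde{\mathbf B}\big)|\mathbf Y|.$$

Let $\mathbf R$ be the matrix of Lemma 7 for $\mathbf S$ and $\tilde{\mathbf B}^\top\tilde{\mathbf B}$. Almost surely,

$$\sum_i\int_{\mathbb R}|Y_i|\phi_i(t)\,dt=\operatorname{tr}(\mathbf U^\top\tilde{\mathbf B}\mathbf R)\le\|\mathbf U\|_F\|\tilde{\mathbf B}\mathbf R\|_F\le\pi m.\tag{9}$$

*Step 3: removing the weights $|Y_i|$.* For fixed $t$, write

$$\mathbf Y=\frac t{1+t^2}\mathbf X(t)+\mathbf Y',\qquad\mathbf Y'=\frac{\mathbf Y-t\mathbf X}{1+t^2}.$$

The matrix $\mathbf Y'$ is independent of $\mathbf X(t)$, and its diagonal entries have variance $1/(1+t^2)$. Since $\phi_i(t)$ is a function of $\mathbf X(t)$, (8) gives

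$$\Big|\mathbb E\big[|Y_i|\phi_i(t)\big]-\sqrt{\tfrac2{\pi(1+t^2)}}\,\mathbb E\phi_i(t)\Big|\le\frac{|t|}{1+t^2}\mathbb E|X_i(t)|^{-1/2}\le\frac C{(1+t^2)^{3/4}}.$$

The right side is integrable. Taking expectations in (9), we obtain

$$\int_{\mathbb R}\frac{\mathbb E\operatorname{tr}(\mathbf Q_t^{-1}\mathbf P)}{\sqrt{1+t^2}}\,dt\le Cm.$$

The integrand is nonnegative, and $\mathbf Q_t$ has the law of $(1+t^2)\mathbf X^2+\mathbf G$. For $|t|\le1$, the latter matrix is at most $2(\mathbf X^2+\mathbf G)$. Restricting the integral to $[-1,1]$ proves the lemma. ∎

**Proof of Lemma 11:** For an integer $K\ge1$, let $t_k=K/k-1$, $k\in[K]$. The $2K$ signs of $\pm u-t_k$ determine

$$Q_K(u)=\operatorname{sign}(u)\max\{t_k:t_k\le|u|\}.$$

Using $t_k-t_{k+1}\le2(1+t_{k+1})^2/K$, and $1+|u|\ge K$ when $|u|\ge t_1$, we get for all real $u$

$$|Q_K(u)|\le|u|,\qquad|Q_K(u)-u|\le2(1+|u|)^2/K.\tag{10}$$

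Place the entries of $\mathbf z$ in uniformly random order at the leaves of a complete binary tree of height $h=\log_2N$. The *value* of a node of height $s$ is $2^{-3s/2}$ times the sum of its leaves. Acquire $Q_{K_s}$ of each value, with $K_s=\lceil2^{9s/10}M/N\rceil$. Use two more signs to test whether the value lies in $[-1,1]$. The number of measurements is $\sum_sN2^{-s}(2K_s+2)\le CM$.

Fix $i$. Let $p_s$ be the value of its ancestor of height $s$, and let $q_s$ be the value of that ancestor's sibling. For $0\le t\le h$,

$$z_i=2^{3t/2}p_t-\sum_{s<t}2^{3s/2}q_s.\tag{11}$$

The decoder takes the least $t$ with $|p_t|\le1$, or $t=h$ if there is none. It defines $\hat z_i$ by inserting the quantized values in (11). Put

$$\Lambda_i=1+\|\mathbf z\|_*+\sum_{s<h}2^{s/6}|q_s|.$$

The sibling of height $s$ holds a uniformly random set of $2^s$ of the other $N-1$ entries. Subadditivity of $u\mapsto u^{4/5}$ gives

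$$\mathbb E(2^{s/6}|q_s|)^{4/5}\le2^{-16s/15}\,2^{s+1}\|\mathbf z\|_*^{4/5}.$$

Summing over $s$ proves the moment bound for $\Lambda_i$.

By (3), $|p_h|\le\|\mathbf z\|_*$. So every value used by the decoder has modulus at most $\Lambda_i$, and (10) gives

$$|\hat z_i-z_i|\le8\Lambda_i^2\sum_{s\le t}\frac{2^{3s/2}}{K_s}\le C\frac NM\Lambda_i^2\,2^{3t/5}.$$

If $t\ge1$, then $|p_{t-1}|>1$, and (11) implies $2^{3(t-1)/2}\le|z_i|+\Lambda_i2^{4(t-1)/3}$. In all cases, therefore, $2^{3t/2}\le C(|z_i|+\Lambda_i^9)$. Substituting this bound completes the proof. ∎

**Proof of Lemma 12:** Let $\zeta_1,\dots,\zeta_N$ be independent standard symmetric $4/5$-stable variables. Put $\rho=N^{-5/4}\sum_k\zeta_kv_k$ and $r=\|\mathbf v\|_*$. Acquire $\hat\rho=bQ_{\lceil M\rceil}(\rho/b)$. If $r=0$, then $\hat\rho=0$ and the estimate defined below is exact. Assume $r>0$, so that $\zeta=\rho/r$ is standard symmetric $4/5$-stable.

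Run the scheme of Lemma 11, with an independent seed, on $\mathbf z=\mathbf v/\rho$. Its measurement $\operatorname{sign}(\langle\mathbf a,\mathbf z\rangle+\tau)$ is determined by the signs of $\rho$ and of $\pm(\langle\mathbf a,\mathbf v\rangle+\tau\rho)$. These are linear functionals of $\mathbf v$ that depend only on the seeds, so no feedback is used.

Take $\hat\rho\hat{\mathbf z}$ as a preliminary estimate, and put $\omega=|\zeta|+1/|\zeta|$. By (10) and $r\le b$,

$$|\hat\rho\hat z_i-v_i|\le|\rho||\hat z_i-z_i|+|\hat\rho-\rho||z_i|\le C\omega^2\Lambda_i^6\beta_i,$$

where

$$\beta_i=\frac{Nr}M\Big(1+\frac{|v_i|}r\Big)^{2/5}+\frac{b|v_i|}{Mr}.$$

Since $\|\mathbf z\|_*=1/|\zeta|$, conditioning on the stable variables gives $\mathbb E(\omega^2\Lambda_i^6)^{1/16}\le C\mathbb E\omega^{1/2}$. This is finite, because $\zeta$ has a bounded density and finite moments of positive order below $4/5$.

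Let $\hat{\mathbf v}$ be the coordinatewise median of $101$ independent preliminary estimates. Lemma 2 gives $\mathbb E(\hat v_i-v_i)^2\le C\beta_i^2$. The result follows from $\sum_i(1+|v_i|/r)^{4/5}\le2N$ and $\|\mathbf v\|_2\le N^{5/4}r$. ∎

**Proof of Lemma 13:** If $W<2$, return zero. Otherwise, round $W$ down to a power of two and put $b=L/W$. Choose a uniformly random map $H:[N]\to[W]$, and set $z_k=b^{-1}\sum_{H(i)=k}v_i$. Then $\|\mathbf z\|_*\le1$, and $\chi_i=|z_{H(i)}-v_i/b|$ has mean at most one.

Apply Lemma 11 to $\mathbf z$, with dimension and budget both equal to $W$. With $\beta_i=(b^2+b|v_i|)^{1/2}$,

$$|b\hat z_{H(i)}-v_i|\le C(1+\chi_i)\Lambda_{H(i)}^6\beta_i.$$

By the Cauchy–Schwarz inequality, the random factor has a bounded moment of order $1/16$. Let $\tilde v_i$ be the median of $R$ independent copies of $b\hat z_{H(i)}$, where $R$ is the least odd integer above $101+\log(e+N/W)$. By Lemma 2, there is an absolute $t_0$ such that $\Delta_i=\tilde v_i-v_i$ satisfies

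$$\mathbb E\Delta_i^2\le C\beta_i^2,\qquad\mathbb E[\Delta_i^21_{\{|\Delta_i|>t_0\beta_i\}}]\le C\beta_i^2W/N.$$

Set $\hat v_i=\tilde v_i$ if $|\tilde v_i|>(1+2t_0)b$, and $\hat v_i=0$ otherwise.

If $|v_i|>b$, the error is at most $|\Delta_i|+Cb$, so its second moment is at most $Cb|v_i|$. If $|v_i|\le b$, the entry is kept only when $|\Delta_i|>t_0\beta_i$, so the second moment is at most $b|v_i|+Cb^2W/N$. The sum over $i$ is at most $CL^2/W$. ∎

### B. PROOFS OF THE PROPOSED THEOREMS

**Proof of Theorem 9:** Rotations and translations can be absorbed into (1). We may thus take $\mathcal E=\{\mathbf x:\sum_kx_k^2/\alpha_k^2\le1\}$.

*Lower bound.* Put $\delta=C_0\varepsilon$ and restrict to the $d$ coordinates with $\alpha_k\ge\delta$. We may assume $d\ge1$. Let $A$ be the sum of these semi-axes, and define

$$\boldsymbol\Theta=\operatorname{diag}(\delta/\alpha_k)\preceq\mathbf I,\qquad\boldsymbol\Gamma=\tfrac1{100}\operatorname{diag}\big(\sqrt{\alpha_k^3/A}\big).$$

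Let $(g_0,\mathbf g)$ be standard Gaussian in $\mathbb R^{1+d}$, and draw the signal $\mathbf x=\boldsymbol\Gamma\mathbf g/g_0$. It lies in $\mathcal E$ when $|g_0|\ge1/10$ and $\sum_k(\alpha_k/A)g_k^2\le100$. This event has probability at least $0.9$. A valid scheme therefore succeeds on the random signal with probability at least $0.6$. Fix a seed for which this holds.

Discard the constant measurements. For the others, let $(\mathbf u_i,t_i)$ be $(\boldsymbol\Gamma\mathbf a_i,\tau_i)$ scaled to unit length, and put $X_i=\langle\mathbf u_i,\mathbf g\rangle+t_ig_0$. Then $y_i=\operatorname{sign}(X_i/g_0)$ almost surely. Given $(g_0,\mathbf y)$, the vector $\mathbf g$ is standard Gaussian conditioned on a polyhedron. Lemma 6 applies to it, because $\mathbf U\mathbf X^{-2}\mathbf U^\top$ does not depend on the orientation of the hyperplanes.

By $\boldsymbol\Theta\preceq\mathbf I$ and the Woodbury identity,

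$$(\mathbf I+\mathbf U\mathbf X^{-2}\mathbf U^\top)^{-1}\succeq(\boldsymbol\Theta^{-2}+\mathbf U\mathbf X^{-2}\mathbf U^\top)^{-1}=\boldsymbol\Theta^2-\boldsymbol\Theta^2\mathbf U(\mathbf X^2+\mathbf U^\top\boldsymbol\Theta^2\mathbf U)^{-1}\mathbf U^\top\boldsymbol\Theta^2.$$

Take the trace against $\boldsymbol\Theta^{-3}$, and note that $\operatorname{tr}\boldsymbol\Theta^{-1}=A/\delta$. Lemma 6 gives

$$\operatorname{tr}\big[\boldsymbol\Theta^{-3}\operatorname{Cov}(\mathbf g\mid g_0,\mathbf y)\big]\ge\frac1{10}\Big(\frac A\delta-\mathbb E[\Phi\mid g_0,\mathbf y]\Big),\tag{12}$$

where

$$\Phi=\operatorname{tr}\big[(\mathbf X^2+\mathbf U^\top\boldsymbol\Theta^2\mathbf U)^{-1}\mathbf U^\top\boldsymbol\Theta\mathbf U\big]\ge0.$$

Lemma 8 with $\mathbf B=\boldsymbol\Theta\mathbf U$ gives $\mathbb E\Phi\le Cm$.

Suppose that $Cm\le A/(20\delta)$. With probability at least $0.85$, we have both $\mathbb E[\Phi\mid g_0,\mathbf y]\le A/(2\delta)$ and $|g_0|\le2$. Since $\boldsymbol\Gamma^2=10^{-4}(\delta^3/A)\boldsymbol\Theta^{-3}$, (12) shows that on this event

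$$\mathbb E[\|\mathbf x-\hat{\mathbf x}\|_2^2\mid g_0,\mathbf y]\ge g_0^{-2}\operatorname{tr}\big[\boldsymbol\Gamma^2\operatorname{Cov}(\mathbf g\mid g_0,\mathbf y)\big]\ge c\delta^2.$$

The conditional law of $\mathbf x-\hat{\mathbf x}$ is log-concave. By Lemma 1(c), the conditional success probability on this event is at most $C\varepsilon/\delta$, which is below $0.1$ for large $C_0$. The total success probability is then at most $0.25$, a contradiction. Hence $m\gtrsim A/\varepsilon$.

*Upper bound.* Estimate the coordinates with $\alpha_k\le\varepsilon/2$ by zero, at an error of at most $\varepsilon/2$. For $j\ge0$, put $\gamma_j=2^{-j}\max_k\alpha_k$. Let $\mathbf v_j$ collect the $n_j$ remaining coordinates with $\alpha_k\in(\gamma_j/2,\gamma_j]$. Then $r_j=\|\mathbf v_j\|_2/\gamma_j$ satisfies $\sum_jr_j^2\le1$.

Pad each nonempty group with zeros until its length $n_j'$ is the least power of two that is at least $\max\{n_j,2^{1+j/2}\}$. Apply Lemma 12 with $b=\gamma_j/\sqrt{n_j'}$ and $M=C_1n_j'\gamma_j/\varepsilon$, where $C_1\ge2$. By (3), the total mean squared error on these groups is at most

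$$\frac{C\varepsilon^2}{C_1^2}\sum_j(r_j^2+2^{-j/4}).$$

This is at most $\varepsilon^2/12$ for large $C_1$, so Markov's inequality gives the required accuracy. The number of measurements is at most

$$\frac C\varepsilon\sum_{j:\,n_j>0}(n_j+2^{j/2})\gamma_j\lesssim\frac1\varepsilon\sum_{\alpha_k>\varepsilon/2}\alpha_k.\qquad∎$$

**Proof of Theorem 4:** *Step 1: reductions.* Each column of the table is continuous in $\varepsilon$. It changes by at most a constant factor when $\varepsilon$ or $n$ does.

If $\mathbf x\in\frac12\mathbf e_1+\frac1{10}\mathbb K$, then (2) gives $0.4\le\|\mathbf x\|_2\le0.6$, $\|\mathbf x\|_1\le0.35\sqrt{s_1}$ and $\|\mathbf D\mathbf x\|_1\le0.7\sqrt{s_2}$. Therefore

$$\tfrac12\mathbf e_1+\tfrac1{10}\mathbb K\subset\mathbb V\subset\mathbb K.$$

It thus suffices to treat $\mathbb K$ for $\varepsilon\le1/10$.

For the upper bounds, Markov's inequality shows that mean squared error $C\varepsilon^2$ is enough. We may also assume there that $n$ is a power of two. Indeed, padding with zeros increases the TV by at most one, so $2/3$ times the padded signal belongs to the corresponding set $\mathbb K$.

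*Step 2: nonadaptive upper bounds.* Use Algorithm 1. The squared errors of the groups add, and $L_N^2=C\sqrt{s_1s_2}\,\theta_N$.

If $\varepsilon^2>s_1/n$, a group has mean squared error at most $C\varepsilon^2\sqrt{\theta_N}$. It uses at most $CW_0\sqrt{\theta_N}\log(e+\theta_N^{-3/2}N_0/W_0)$ signs. Summing over dyadic $N$ proves the first row, since $N_0/W_0=n\varepsilon^2/s_1$.

If $\varepsilon^2\le s_1/n$, Lemmas 12 and 13 give the following bounds for one group, up to constants.

| Size | Mean squared error | Signs |
|---|---|---|
| $N<N_0$ | $\varepsilon^2N/N_0$ | $M_0\sqrt{N/N_0}$ |
| $N_0\le N\le M_0$ | $\varepsilon^2(T^{-2}N^3\lVert\mathbf v\rVert_*^2+N^{-1/2})$ | $M_0$ |
| $N>M_0$ | $\varepsilon^2\sqrt{M_0/N}$ | $M_0\sqrt{M_0/N}\log(eN/M_0)$ |

By (4), the errors sum to at most $C\varepsilon^2$. The number of signs is at most a constant times

$$M_0\log\frac{e\min\{M_0,n\}}{N_0}\asymp\frac{\sqrt{ns_2}}\varepsilon\log\frac{es_1}{\max\{n\varepsilon^2,s_2\}}.\tag{13}$$

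*Step 3: adaptive upper bounds.* Only $\varepsilon^2\le s_1/n$ remains. Treat the groups with $N>M_0$ as before.

For a group with $N\le M_0$, first query the sign of each $v_i$. Then compare $|v_i|$ with $L_N/N,2L_N/N,\dots$ until a threshold exceeds it. Since $\|\mathbf v\|_1\le L_N$, this takes at most $3N$ signs. Next, bisect each resulting interval $\lceil2\log_2(M_0/N)\rceil$ times.

The Euclidean error of the group is at most $L_NN^{-1/2}(N/M_0)^2\le C\varepsilon N/M_0$, and these errors sum to at most $C\varepsilon$. The total cost is at most $CM_0$ if $M_0\le n$, and at most $Cn\log(eM_0/n)$ otherwise. These are the claimed orders. All the decoders use only a change of basis, arithmetic, comparisons and medians, with polynomially many operations.

*Step 4: adaptive lower bounds.* For a fixed seed, a scheme has at most $2^m$ outputs. If $\mathbb K$ contains $P$ points at mutual distances greater than $2\varepsilon$, it follows that $2^m\ge2P/3$. Put

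$$\sigma_i=\min\{n,s_i/\varepsilon^2\},\qquad w=\lceil\sqrt{\sigma_1/\sigma_2}\rceil,\qquad k=\lfloor\sqrt{\sigma_1\sigma_2}/100\rfloor.$$

We claim that

$$m_{\rm ad}(\mathbb K,\varepsilon)\gtrsim\sqrt{\sigma_1\sigma_2}\log(en/\sigma_1).\tag{14}$$

If $k=0$, then $n<100$, and (14) follows from $m\ge1$. Otherwise, take $N=\lfloor n/w\rfloor$ disjoint intervals of length $w$. Since $wk\le\sigma_1/50$, we have $N/(4k)\ge en/\sigma_1$. By [21, Lemma 10.12], there are at least $(N/(4k))^{k/2}$ subsets of $[N]$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

For each subset, take the vector equal to $2\varepsilon/\sqrt{wk}$ on the selected intervals and zero elsewhere. Its Euclidean norm is $2\varepsilon$, its $\ell_1$ norm is $2\varepsilon\sqrt{wk}\le\sqrt{s_1}$, and its TV is at most $4\varepsilon\sqrt{k/w}\le2\sqrt{s_2}$. These vectors lie in $\mathbb K$ and are more than $2\varepsilon$ apart, which proves (14).

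This gives the first two rows, and $m_{\rm ad}\gtrsim n$ in the third. Moreover, $\mathbb K$ contains the Euclidean ball of radius $\sqrt{s_2/n}$. Comparing volumes gives a packing with $P\ge(\sqrt{s_2/n}/(2\varepsilon))^n$. Together with $m_{\rm ad}\gtrsim n$, this proves the third row.

*Step 5: nonadaptive lower bounds.* The first row follows from (14). It remains to match (13) when $M_0\ge N_0$. If $M_0<2C_0N_0$, then (13) is $O(N_0)$, while (14) gives $m\gtrsim\min\{n,M_0\}\ge N_0$. So assume $M_0\ge2C_0N_0$.

The matrix $\mathbf D^\top\mathbf D$ has an orthonormal basis of cosine eigenvectors, with eigenvalues

$$4\sin^2\frac{\pi(k-1)}{2n}\le\Big(\frac{\pi k}n\Big)^2,\qquad k\in[n].$$

Let $\mathcal E$ be the centered ellipsoid with these axes and with semi-axes $\alpha_k=T/(2\max\{k,N_0\})$. Every $\mathbf x\in\mathcal E$ satisfies

$$\|\mathbf x\|_2\le\tfrac12\sqrt{s_1/n},\qquad\|\mathbf x\|_1\le\tfrac12\sqrt{s_1},\qquad\|\mathbf D\mathbf x\|_1\le\sqrt n\|\mathbf D\mathbf x\|_2\le\tfrac\pi2\sqrt{s_2}.$$

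Thus $\mathcal E\subset\mathbb K$. Also $\alpha_k\ge C_0\varepsilon$ for all $k\le\min\{n,M_0/(2C_0)\}$. Theorem 9 gives

$$m_{\rm na}(\mathbb K,\varepsilon)\gtrsim\frac T\varepsilon\sum_{k\le\min\{n,M_0/(2C_0)\}}\frac1{\max\{k,N_0\}}\gtrsim M_0\log\frac{e\min\{M_0,n\}}{N_0},$$

which matches (13). ∎
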